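# Minimax Regret in Linear MDPs with Burn-In Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in episodic, time-inhomogeneous linear Markov decision processes (MDPs) with dimension $d$, horizon $H$ and $K$ episodes. The lower bound $\Omega(d\sqrt{H^3K})$ applies once $K\gtrsim d^2H$, but known algorithms match it only after a long burn-in. For instance, LSVI-UCB++ [He et al. 2023] has regret $\tilde O(d\sqrt{H^3K}+d^7H^8)$. Even for constant $d$, every earlier guarantee we know of is trivial for $K\le H^2$.

We give a polynomial-time algorithm with regret $\tilde O(d\sqrt{H^3K}+d^4H^2)$ for i.i.d. initial states, and $\tilde O(d^2\sqrt{H^3K})$ for adversarial ones. It is minimax optimal, up to logarithms, after $d^6H$ episodes in the first case. In both cases its dependence on $H$ and $K$ is optimal throughout the nontrivial range. For tabular MDPs, the same algorithm is model-free and has regret $\tilde O(\sqrt{SAH^3K})$ for every $K$, which answers a question of Zhang et al. [2024a].

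The algorithm splits the value function into increments over dyadic blocks of episodes and learns each increment from fresh data. The analysis rests on a scale-sensitive version of the law of total variance.

## 1 Introduction

A regret bound in reinforcement learning (RL) usually has a leading term that grows like $\sqrt K$ and an additive term that does not. The number of episodes needed for the first to dominate is called the *burn-in*. When episodes are long and data are scarce, the burn-in decides whether the bound says anything.

For tabular MDPs with $S$ states and $A$ actions, Zhang et al. [2024a] proved that a model-based algorithm has regret $\tilde O(\sqrt{SAH^3K})$ with no burn-in. They asked whether a model-free algorithm can do the same.

Much less is known for linear MDPs [Jin et al. 2020]. Zhou et al. [2021] proved the lower bound $\Omega(d\sqrt{H^3K})$ for $K\gtrsim d^2H$. The table lists the main upper bounds, for rewards in $[0,1]$ and without logarithms.

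| Algorithm | Regret | Minimax once $K\ge$ | Polynomial time |
|---|---|---|---|
| LSVI-UCB [Jin et al. 2020] | $\sqrt{d^3H^4K}$ | never | yes |
| ELEANOR [Zanette et al. 2020] | $d\sqrt{H^4K}$ | never | no |
| LSVI-UCB++ [He et al. 2023] | $d\sqrt{H^3K}+d^7H^8$ | $d^{12}H^{13}$ | yes |
| VO$Q$L [Agarwal et al. 2023] | $d\sqrt{H^3K}+d^6H^6$ | $d^{10}H^{9}$ | yes |
| **This paper** (i.i.d. initial states) | $d\sqrt{H^3K}+d^4H^2$ | $d^6H$ | yes |

None of the earlier bounds beats the trivial bound $HK$ before $H^2$ episodes. It was therefore open, even with unlimited computation, whether linear MDPs can be learned in $\tilde O(\mathrm{poly}(d)\cdot H)$ episodes, as the lower bound allows. We show that they can.

**Our contributions.**

- We propose Dyadic-Q, a polynomial-time algorithm with regret $\tilde O(d\sqrt{H^3K}+d^4H^2)$ for i.i.d. initial states. Its leading term also adapts to the variance of the optimal value function.
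- For adaptively chosen initial states, its regret is $\tilde O(d^2\sqrt{H^3K})$ for every $K$.
- In tabular MDPs, it has regret $\tilde O(\sqrt{SAH^3K})$ for every $K$ and stores $\tilde O(SAH)$ numbers.
- We prove two structural facts about decreasing sequences of optimistic value functions (Lemmas B.1 and B.3). Together they show that tracking such a sequence costs no extra power of $H$.

We do not obtain the optimal power of $d$ in the additive term. For $d^2H\le K\le d^6H$, a gap of at most a factor $\tilde O(d)$ to the lower bound remains.

### 1.1 Related work

**Tabular MDPs:** Azar et al. [2017] obtained the minimax rate for large $K$. Zhang et al. [2024a] removed the burn-in, and Zamir et al. [2026] removed the logarithms for large $K$. Among model-free methods, the Q-learning bound of Jin et al. [2018] was made asymptotically optimal by Zhang et al. [2020]. Li et al. [2021] reduced the additive term to $SAH^6$. Ménard et al. [2021] obtained $SAH^4$, using $S^2AH$ memory.

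**Linear Mixture MDPs:** Here the unknown regression parameter does not change with the value function. Sharp bounds with small additive terms are known [Zhou et al. 2021, Zhou and Gu 2022]. Our regression subroutine adapts the variance and uncertainty weights of these papers.

**Linear MDPs:** Other variance-aware guarantees include Hu et al. [2022], Wagenmaker et al. [2022] and Zhao et al. [2024]. Their additive terms all have order at least $H^3$. We keep value estimates monotone, as He et al. [2023] do, and use frozen regression targets, as Zanette and Wainwright [2022] do. Zhang et al. [2024b] give an inefficient horizon-free algorithm for time-*homogeneous* linear MDPs, and they also control the variation of value functions through the dimension. Applying their result in our setting would multiply the dimension by $H$.

**Estimating increments:** Estimating differences instead of values underlies multilevel Monte Carlo [Giles 2008], variance-reduced value iteration [Sidford et al. 2018, Jin et al. 2024], and difference estimators in streaming [Woodruff and Zhou 2021]. Our dyadic schedule is that of the binary tree mechanism for private counting [Dwork et al. 2010,Chan et al. 2011]. Lemma D.1 is a form of the known bound on sums of online $\ell_1$ sensitivities [Woodruff and Yasuda 2023], for which we give a direct proof.

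## 2 Problem Setup

**Markov Decision Process.** An MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, transition kernels $\mathbb P_h$ and known rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$, for $h\in[H]$. We write $z=(s,a)$. The mean and variance of $f(s')$ under $s'\sim\mathbb P_h(\cdot\mid z)$ are $\mathbb P_hf(z)$ and $\mathbb V_hf(z)$. The value of a policy $\pi$ is $V_h^\pi$, the optimal value is $V_h^*$, and both vanish at stage $H+1$.

In episode $k$ the learner follows a policy $\pi_k$ from an initial state $s_1^k$ and visits the pairs $z_h^k=(s_h^k,a_h^k)$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big].$$
Initial states are *i.i.d.* if they are drawn independently from a fixed unknown law. They are *adversarial* if they may depend arbitrarily on the past. We set
$$\mathrm{Var}^*=\sup_{\pi,s_1}\mathbb E_\pi\sum_{h=1}^H\mathbb V_hV^*_{h+1}(z_h).$$
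Lemma D.3 shows that $\mathrm{Var}^*\le 2H^2$.

**Linear MDP.** One definition covers both the linear and the tabular model. The learner knows a partition of $\mathcal S\times\mathcal A$ into $M$ *cells* and a map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. For every stage $h$, cell $\mathcal Z$ and measurable $f:\mathcal S\to[0,1]$, we assume there is a vector $w$ with
$$\|w\|_2\le\sqrt d,\qquad \mathbb P_hf(z)=\phi(z)^\top w\quad\text{for all }z\in\mathcal Z. \tag{1}$$
Linear MDPs satisfy this with $M=1$. Tabular MDPs satisfy it with $M=SA$, $d=1$ and $\phi\equiv1$. A *site* is a pair consisting of a stage and a cell, so there are $N=HM$ sites.

**Conventions.** The notation $\tilde O$ hides polylogarithmic factors in $d,H,K,M,1/\delta$. Rounding $K$ up, we take $K=2^J-1$ with $J\ge2$. Let $\eta$ be the largest power of two that is at most $1/(HK)$, and let $\mathcal X=\{\eta,2\eta,4\eta,\dots,1\}$.

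Results are stated for rewards in $[0,1]$. *In the algorithm and the proofs, rewards are divided by $H$*, so that all values lie in $[0,1]$.

### 2.1 Dyadic windows and dispersion

**Definition 2.1 (Windows).** For an integer $t\ge1$, let $\mathrm{low}(t)$ be the largest power of two dividing $t$. Put
$$p(t)=t-\mathrm{low}(t),\qquad W_t=\{t,\dots,t+\mathrm{low}(t)-1\}.$$
Let $\mathcal T(k)=\{k,p(k),p(p(k)),\dots\}\setminus\{0\}$. We call $t$ a *root* if $p(t)=0$.

The elements of $\mathcal T(k)$ are the nonzero numbers obtained by zeroing trailing binary digits of $k$. Hence $|\mathcal T(k)|\le J$, and $t\in\mathcal T(k)$ exactly when $k\in W_t$. The smallest element $\rho(k)$ of $\mathcal T(k)$ is its only root, and $\rho(k)>k/2$.

**Definition 2.2 (Supersolution).** Functions $U_h:\mathcal S\to[0,1]$ with $U_{H+1}=0$ form a *supersolution* if $U_h(s)\ge r_h(s,a)+\mathbb P_hU_{h+1}(s,a)$ for all $h,s,a$.

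The optimal value $V^*$ is a supersolution. By backward induction, it is the smallest one.

**Definition 2.3 (Dispersion).** For $f:\mathcal S\to[0,1]$, let
$$\mathbb D_hf(z)=\mathbb E_{s'\sim\mathbb P_h(\cdot\mid z)}\left[\frac{(f(s')-\mathbb P_hf(z))^2}{f(s')+\mathbb P_hf(z)+\eta}\right].$$

We have $\mathbb V_hf/3\le\mathbb D_hf\le1$. When $f$ is small, its dispersion is much larger than its variance.

## 3 Main results

We first recall where existing methods pay for the horizon. We then describe the components of our algorithm and state its guarantees.

**Variance-weighted value iteration.** LSVI-UCB++ regresses the current value function on all past transitions. The weight of a transition is fixed when it is collected, so it must allow for the variance of every later value function. This allowance is based on the gap between optimistic and pessimistic values. Variances telescope along a trajectory but gaps do not, and summing the gaps costs a factor $H$. Uniform convergence over value functions costs further factors.

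**Frozen increments.** We maintain estimates $V_0\ge V_1\ge V_2\ge\cdots$, where $V_{0,h}=(H-h+1)/H$. Define
$$f_{t,h}=V_{p(t),h+1}-V_{t,h+1}\ \ge0 .$$
These increments telescope:
$$V_{k,h+1}=\frac{H-h}{H}-\sum_{t\in\mathcal T(k)}f_{t,h}. \tag{2}$$
So an upper bound on $\mathbb P_hV_{k,h+1}$ follows from lower bounds on at most $J$ means $\mathbb P_hf_{t,h}$. The function $f_{t,h}$ is fixed at the start of episode $t$, and we estimate its mean only from episodes in $W_t$. No covering of value functions is needed.

**Regression for a frozen target.** Fix a site and a function $g:\mathcal S\to[0,1]$. Transitions $(z_n,s'_n)$ at this site arrive one at a time. Write $\phi_n=\phi(z_n)$. Before the $n$-th transition, define, for $q=1,2$,
$$\Lambda_n=I+\sum_{i<n}\omega_i\phi_i\phi_i^\top,\qquad \widehat w_n^{(q)}=\Lambda_n^{-1}\sum_{i<n}\omega_i\phi_i\,g(s_i')^q,$$
$$m_n^{(q)}(z)=\big[\phi(z)^\top\widehat w_n^{(q)}\big]_{[0,1]},\qquad b_n(z)=\beta\|\phi(z)\|_{\Lambda_n^{-1}},$$
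where $[\cdot]_{[0,1]}$ denotes clipping. The weight $\omega_n$ is given by
$$1/\omega_n=\big(m_n^{(2)}(z_n)-m_n^{(1)}(z_n)^2\big)_++3b_n(z_n)+b_n(z_n)^2+1/K .$$
We take $\beta=16\sqrt{d\log(9K)+\log(2/\delta')}$ with $\delta'=\delta/(2KN|\mathcal X|)$.

**Truncation.** Each site has $K$ increments, and most have a very small mean. We cannot afford a constant error for each of them. An *estimator* for $f:\mathcal S\to[0,1]$ therefore runs the regression above on $g=\min(f,B)/B$ for every $B\in\mathcal X$. It reports
$$L_n(z)=\max_{B\in\mathcal X}\ B\,\big(m_n^{(1),B}(z)-b_n^B(z)\big)_+ . \tag{3}$$
Truncation preserves linearity by (1). It can only lower the mean, which is the safe direction for us.

---

**Algorithm 1: Dyadic-Q**

1. Set $Q_{0,h}=V_{0,h}=(H-h+1)/H$ for all $h$, and $V_{k,H+1}=0$ for all $k$.
2. For episodes $k=1,\dots,K$:
   1. For $h=H,\dots,1$:
      - In every cell, start an empty estimator for $f_{k,h}=V_{p(k),h+1}-V_{k,h+1}$.
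      - For $t\in\mathcal T(k)$, let $L_{t,h}^k(z)$ be the current output (3) of the estimator for $f_{t,h}$ in the cell of $z$.
      - Set
      $$Q_{k,h}=\Big(\min\Big\{Q_{k-1,h},\ r_h+\tfrac{H-h}{H}-\sum_{t\in\mathcal T(k)}L^k_{t,h}\Big\}\Big)_+,\qquad V_{k,h}(s)=\max_aQ_{k,h}(s,a).$$
   2. Play the policy $\pi_k$ that is greedy for $Q_k$.
   3. For every $h$ and $t\in\mathcal T(k)$, give $(z_h^k,s_{h+1}^k)$ to the estimator for $f_{t,h}$ in the cell of $z_h^k$.

---

On every run, $0\le V_k\le V_{k-1}\le1$. All targets therefore take values in $[0,1]$.

**Theorem 3.1 (Regret bound).** *Assume (1), with rewards in $[0,1]$. Each of the following holds for Dyadic-Q with probability at least $1-\delta$.*

*(a) For i.i.d. initial states,*
$$\mathrm{Regret}(K)\le\tilde O\Big(d\sqrt{MH\,\mathrm{Var}^*K}+Md^4H^2\Big)\le\tilde O\Big(d\sqrt{MH^3K}+Md^4H^2\Big).$$

*(b) For adversarial initial states,*
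$$\mathrm{Regret}(K)\le\tilde O\big(d^2\sqrt{MH^3K}\big).$$

*Proof of Theorem 3.1.* The full proof is in Appendix C. It has four steps.

1. The error of an estimator is controlled by the variances of its target and by the largest *mean* of its target (Lemma A.2).
2. Differences of supersolutions have small total dispersion along any trajectory (Lemma B.1).
3. At each site, the variance of the $t$-th increment is at most $\Gamma_t$ times such a dispersion, up to a negligible term. Although there are $K$ increments, $\sum_t\Gamma_t=\tilde O(d^2)$ (Lemma B.3).
4. Cauchy–Schwarz combines these bounds. For i.i.d. initial states, the total dispersion is bounded by the total Bellman error, so the non-root increments contribute only an additive term. ∎

**Corollary 3.2 (Linear MDPs).** *For $M=1$, Dyadic-Q runs in time $\tilde O(d^2|\mathcal A|HK^2)$. For i.i.d. initial states, with probability at least $1-\delta$:*

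- *its regret is $\tilde O(d\sqrt{H^3K})$ whenever $K\ge d^6H$;*
- *the uniform mixture of $\pi_1,\dots,\pi_K$ is $\varepsilon$-optimal for some $K=\tilde O(d^2H^3/\varepsilon^2+d^4H^2/\varepsilon)$.*

*Proof.* Evaluating $Q_{k,h}(z)$ takes a minimum over $k$ stored expressions, each costing $\tilde O(d^2)$. An episode needs $\tilde O(|\mathcal A|H)$ such evaluations and $\tilde O(H)$ rank-one updates. The first claim is Theorem 3.1(a). The suboptimality of the mixture is at most $H\mathcal E/K$, where $\mathcal E$ is the quantity bounded in Appendix C. ∎

**Corollary 3.3 (Model-free tabular RL).** *In a tabular MDP with adversarial initial states, and for every $K$, Dyadic-Q has regret $\tilde O(\min\{HK,\sqrt{SAH^3K}\})$ with probability at least $1-\delta$. It stores $O(SAH\log^2(HK))$ numbers.*

*Proof.* Apply Theorem 3.1(b) with $d=1$ and $M=SA$. Episode $k$ needs the current $Q$-table, the tables $V_t$ for $t\in\mathcal T(k)$, and three numbers for each active regression. There are at most $J|\mathcal X|$ active regressions per site. Everything else can be discarded, because $\mathcal T(k+1)\subseteq\mathcal T(k)\cup\{k+1\}$. ∎

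This matches the tabular lower bound [Jin et al. 2018, Domingues et al. 2021] up to logarithms.

**Unknown rewards.** Suppose rewards are random in $[0,1]$, with means that are linear on each cell as in (1). Replace $r_h$ in the update by the usual ridge upper confidence bound [Abbasi-Yadkori et al. 2011]. Its error is added to the right side of (4) below. The rest of the proof is unchanged, and the regret bound increases by $\tilde O(dH\sqrt{MK})$.

## 4 Conclusions and future works

We have shown that the minimax rate in linear MDPs is reached after a number of episodes linear in the horizon. We have also shown that model-free tabular learning needs no burn-in. The main remaining question is whether $d^4H^2$ can be lowered to $d^2H^2$. Our analysis loses the two extra factors of $d$ in Lemma B.3. It would also be useful to keep the optimal power of $d$ under adversarial initial states, and to reduce the logarithmic factors, which we did not optimize.

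## A Confidence Bound Proofs

When a site is fixed, we omit the stage from $\mathbb P$, $\mathbb V$ and $\mathbb D$, and $z$ ranges over the cell of the site. Let
$$\kappa=2\beta^2d\log(1+K^2)=\tilde O(d^2).$$

**Lemma A.1.** *Consider one regression whose target $g$ is fixed before its first sample. Suppose it receives at most $K$ transitions, at adaptively chosen pairs. With probability at least $1-\delta'$, we have $|m_n^{(1)}(z)-\mathbb Pg(z)|\le b_n(z)$ for all $n$ and $z$, and*
$$\sum_n\min\{1,b_n(z_n)\}\le\sqrt{\kappa\sum_n\mathbb Vg(z_n)}+10\kappa .$$

*Proof.* Write $\sigma_i^2=\mathbb Vg(z_i)$ and $b_i=b_i(z_i)$. For $q\in\{1,2\}$, let $w^{(q)}$ represent $\mathbb P(g^q)$ as in (1), and let $\xi_i=g(s_i')^q-\phi_i^\top w^{(q)}$. Then $\xi_i$ is conditionally centered and $|\xi_i|\le1$. Its conditional variance is at most $4\sigma_i^2$, because squaring is $2$-Lipschitz on $[0,1]$.

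*Concentration.* For a fixed $u\in\mathbb R^d$, put
$$X_i(u)=\omega_i(u^\top\phi_i)\,\xi_i\cdot\mathbf 1\{\omega_i|u^\top\phi_i|\le1,\ \omega_i\sigma_i^2\le1\}.$$
The indicator is determined before $s_i'$ is drawn. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{X_i(u)}$ is at most $\exp(4\omega_i(u^\top\phi_i)^2)$.

Take a $\beta/(128K)$-net of the Euclidean ball of radius $\beta/32$, with at most $(9K)^d$ points. Apply Ville's inequality and a union bound. With probability at least $1-\delta'$, for both $q$, all $n$ and all net points $u$,
$$\sum_{i<n}X_i(u)\le4\|u\|_{\Lambda_n}^2+\beta^2/256 .$$

*Confidence bounds.* On this event we prove by induction on $n$ that $\|\widehat w_n^{(q)}-w^{(q)}\|_{\Lambda_n}\le\beta$ for both $q$. The hypothesis for $i<n$ gives
$$\big|m_i^{(2)}(z_i)-m_i^{(1)}(z_i)^2-\sigma_i^2\big|\le3b_i,$$
and hence $\omega_i\sigma_i^2\le1$.

Let $S=\sum_{i<n}\omega_i\phi_i\xi_i$. Choose $u^*$ with $\|u^*\|_{\Lambda_n}=\beta/32$ and $S^\top u^*=(\beta/32)\|S\|_{\Lambda_n^{-1}}$. Since $I\preceq\Lambda_n\preceq4K^2I$, some net point $u$ has $\|u-u^*\|_{\Lambda_n}\le\beta/64$. Thus
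$$\|u\|_{\Lambda_n}\le3\beta/64,\qquad S^\top u\ge(\beta/64)\|S\|_{\Lambda_n^{-1}}.$$
For $i<n$ we have $\Lambda_i\preceq\Lambda_n$, so $\omega_i|u^\top\phi_i|\le\omega_ib_i\le1$. All the indicators therefore equal one, and
$$\|S\|_{\Lambda_n^{-1}}\le\frac{64}{\beta}\Big(\frac{36\beta^2}{64^2}+\frac{\beta^2}{256}\Big)=\frac{13\beta}{16}.$$
Finally, $\widehat w_n^{(q)}-w^{(q)}=\Lambda_n^{-1}(S-w^{(q)})$ and $\|w^{(q)}\|_2\le\sqrt d\le\beta/16$. This completes the induction and proves the first claim.

*Sum of widths.* We have $\omega_n\|\phi_n\|^2_{\Lambda_n^{-1}}\le\beta^{-2}\le1$. Using $x\le2\log(1+x)$ on $[0,1]$ and telescoping $\log\det\Lambda_n$ gives $\sum_n\omega_nb_n^2\le\kappa$.

Let $\bar b_n=\min\{1,b_n\}$. The confidence bounds give $1/\omega_n\le\sigma_n^2+6b_n+b_n^2+1/K$. This is at most $9b_n^2$ if $b_n\ge1$, and at most $\sigma_n^2+7b_n+1/K$ otherwise. In both cases,
$$\bar b_n^2\le\omega_nb_n^2\,(\sigma_n^2+9\bar b_n+1/K).$$
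By Cauchy–Schwarz, $T=\sum_n\bar b_n$ satisfies $T^2\le\kappa(\sum_n\sigma_n^2+9T+1)$. Solving for $T$ proves the second claim. ∎

Truncation turns the additive term into one that scales with the mean of the target.

**Lemma A.2.** *Consider an estimator for $f$, and suppose the conclusions of Lemma A.1 hold for every $B\in\mathcal X$. Let $v=\sum_n\mathbb Vf(z_n)$ and $\mu=\sup_z\mathbb Pf(z)$. Then $L_n\le\mathbb Pf$ for all $n$, and*
$$\sum_n(\mathbb Pf-L_n)(z_n)\le43\sqrt{\kappa v}+80\kappa(\mu+\eta).$$

*Proof.* Each term in (3) is at most $\mathbb P\min(f,B)\le\mathbb Pf$. For every $B$ we also have
$$\mathbb Pf-L_n\le\mathbb P(f-B)_++2B\min\{1,b_n^B\}.$$
Truncation does not increase variance. By Lemma A.1, the total error is therefore at most
$$\sum_n\mathbb P(f-B)_+(z_n)+2\sqrt{\kappa v}+20\kappa B.$$

Let $B^*=\max\{2\mu,\eta,\sqrt{v/\kappa}\}$. Take the least $B\in\mathcal X$ with $B\ge B^*$, or $B=1$ if there is none. In both cases $B\le2B^*$.

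If $B=1$, the first sum vanishes. Otherwise $c=B-\mathbb Pf(z_n)\ge B/2$. Applying $(u-c)_+\le u^2/(4c)$ to $u=f-\mathbb Pf(z_n)$ bounds the first sum by $v/(2B)\le\sqrt{\kappa v}/2$. Adding the terms proves the claim. ∎

Algorithm 1 runs at most $KN|\mathcal X|$ regressions, and each target is fixed before its samples are drawn. Let $\mathcal G$ be the event that the conclusions of Lemma A.1 hold for all of them. Then $\Pr(\mathcal G)\ge1-\delta/2$.

Define the Bellman error $e_{k,h}=Q_{k,h}-r_h-\mathbb P_hV_{k,h+1}$.

**Lemma A.3 (Optimism).** *On $\mathcal G$, every $V_k$ is a supersolution, and for $k\ge1$,*
$$0\le e_{k,h}\le\sum_{t\in\mathcal T(k)}\big(\mathbb P_hf_{t,h}-L_{t,h}^k\big). \tag{4}$$

*Proof.* We have $e_{0,h}\ge0$ because $r_h\le1/H$. Suppose $e_{k-1,h}\ge0$. Since $V_k\le V_{k-1}$, the first argument of the minimum defining $Q_{k,h}$ is at least $r_h+\mathbb P_hV_{k,h+1}$.

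By (2), the second argument equals $r_h+\mathbb P_hV_{k,h+1}$ plus the right side of (4). That right side is nonnegative by Lemma A.2. So the positive part in the update has no effect, and (4) follows. The supersolution property follows from $V_{k,h}(s)\ge Q_{k,h}(s,a)$. ∎

## B Variance Proofs

All statements in this section are deterministic. Let $\ell=\log(2/\eta)$.

**Lemma B.1 (Total dispersion).** *Let $U\ge U'$ be supersolutions. For every policy $\pi$ and initial state $s_1$,*
$$\mathbb E_\pi\sum_{h=1}^H\mathbb D_h(U_{h+1}-U'_{h+1})(z_h)\le2\ell\,\big(U_1(s_1)-V_1^\pi(s_1)\big).$$

*Proof.* Let $D=U-U'$. For $z=(s,a)$, let $\zeta_h(z)=U'_h(s)-r_h(z)-\mathbb P_hU'_{h+1}(z)\ge0$. Since $U$ is a supersolution,
$$\mathbb P_hD_{h+1}(z)\le D_h(s)+\zeta_h(z).$$
Telescoping gives $\mathbb E_\pi\sum_h\zeta_h(z_h)=U_1'(s_1)-V_1^\pi(s_1)$.

Let $\psi(x)=(x+\eta)\log\frac{2e}{x+\eta}$. On $[0,1]$ we have $0\le\psi'\le\ell$ and $\psi''(x)=-1/(x+\eta)$. By Taylor's theorem, for $x,m\in[0,1]$,
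$$\psi(x)\le\psi(m)+\psi'(m)(x-m)-\frac{(x-m)^2}{2(x+m+\eta)}.$$
Put $m=\mathbb P_hD_{h+1}(z)$ and average over $x=D_{h+1}(s')$. This gives
$$\tfrac12\mathbb D_hD_{h+1}(z)\le\psi(m)-\mathbb P_h\psi(D_{h+1})(z)\le\psi(D_h(s))-\mathbb P_h\psi(D_{h+1})(z)+\ell\zeta_h(z).$$
Now sum along the trajectory and take expectations. The $\psi$ terms telescope to $\psi(D_1(s_1))-\psi(0)\le\ell D_1(s_1)$. Since $D_1+U_1'=U_1$, the claim follows. ∎

Next we compare variance with dispersion. Only upward jumps far above the mean need separate treatment.

**Lemma B.2.** *Fix a stage, a pair $z$ and $D:\mathcal S\to[0,1]$, and let $m=\mathbb PD(z)$. Let $y\ge\max\{2m,\eta\}$ be a power of two. Then, at $z$:*

*(i) $\mathbb P(D-y)_+\le5\,\mathbb DD$;*

*(ii) $\mathbb VD\le4y\,\mathbb DD+8\sum_{x\in\mathcal X,\,x\ge y}x\,\mathbb P(D-x)_+$.*

*Proof.* (i) Where $D>y$, we have $D-m\ge D/2$ and $D+m+\eta\le5D/2$. Hence $(D-m)^2/(D+m+\eta)\ge(D-m)/5\ge(D-y)/5$.

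(ii) Where $D\le2y$, we have $D+m+\eta\le4y$, which gives the first term. Where $D>2y$, choose $x\in\mathcal X$ with $x\ge y$ and $2x<D\le4x$. Then $(D-m)^2\le D^2\le8x(D-x)$. ∎

Define
$$\mathcal D_{k,h}(z)=\max_{j\in\mathcal T(k)}\mathbb D_h(V_{j,h+1}-V_{k,h+1})(z),\qquad \Xi=d\log\big(1+K\sqrt d/\eta\big).$$
The indices $j$ depend on the episode but not on the stage or the cell. This is what lets us sum $\mathcal D_{k,h}$ along a trajectory using Lemma B.1.

The next lemma charges the variance of each increment to $\mathcal D_{k,h}$. The idea is that a rare jump of size $x$ remains visible in the dispersion until the mean has itself dropped by about $x$. Until then, later jumps of that size can be compared with the accumulated earlier ones.

**Lemma B.3 (Charging).** *Fix a site with stage $h$. There are numbers $\Gamma_t\ge0$, indexed by the non-roots $t\le K$, such that*
$$\mathbb Vf_{t,h}(z)\le\Gamma_t\,\big(\mathcal D_{k,h}(z)+\eta\big)\quad\text{for all }k\in W_t\text{ and all }z\text{ in the cell}.$$
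*Moreover, with sums over non-roots,*
$$\sum_t\Gamma_t\le\Gamma:=1600\,|\mathcal X|J^2\Xi^2=\tilde O(d^2),\qquad\sum_t\sup_z\mathbb Pf_{t,h}(z)\le2J\Xi .$$

*Proof.* Write $V_k$ for $V_{k,h+1}$, and set $V_{K+1}=V_K$. A *block* is an integer interval $[q2^i,(q+1)2^i)\subseteq[1,2^J)$ with $q\ge1$. We use three facts about blocks.

- They have $J$ possible lengths, and $J$ of them are maximal under inclusion.
- If a block contains $k$, its left endpoint lies in $\mathcal T(k)$.
- Each non-root $t$ is the midpoint of its own block $I_t=[p(t),t+\mathrm{low}(t))$, which contains $W_t$.

For a block $I=[j,j')$, let $F_I=V_j-V_{j'}$ and $\mu_I=\sup_z\mathbb PF_I(z)$. Both are monotone under inclusion of blocks.

*Step 1: few blocks have a large mean drop.* Consider the blocks of one length. Their functions $\mathbb PF_I$ are nonnegative and linear in $\phi$, and they sum to at most one. Apply Lemma D.1 to them. Its denominators are at most two, so $\sum_I\mu_I\le2\Xi$ for this length. Over all lengths,
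$$\sum_I\mu_I\le2J\Xi. \tag{5}$$
Since $f_{t,h}\le F_{I_t}$, this proves the last claim of the lemma.

For $x\in\mathcal X$, call a block *$x$-quiet* if $\mu_I\le x/2$. By (5), at most $4J\Xi/x$ blocks are not $x$-quiet. A maximal $x$-quiet block is either a maximal block or one half of a block that is not $x$-quiet. Hence there are at most $J+8J\Xi/x\le9J\Xi/x$ maximal $x$-quiet blocks.

*Step 2: jumps accumulate inside a quiet block.* Let $g_I^x=\mathbb P(F_I-x)_+$, which is nonnegative and linear in $\phi$ by (1). If $I$ is $x$-quiet, let $I^x$ be the maximal $x$-quiet block containing it. Let $\mathcal L(I,x)$ be the set of blocks of length $|I|$ that lie in $I^x$ strictly to the left of $I$. Define
$$G_I^x=\sum_{I'\in\mathcal L(I,x)}g_{I'}^x,\qquad\gamma_I(x)=\sup_z\frac{g_I^x(z)}{\eta+G_I^x(z)+g_I^x(z)}.$$
If $I$ is not $x$-quiet, set $\gamma_I(x)=0$. Apply Lemma D.1 once for each maximal $x$-quiet block and each length. This gives
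$$\sum_I\gamma_I(x)\le\frac{9J\Xi}{x}\cdot J\cdot\Xi. \tag{6}$$

*Step 3: comparison with the dispersion.* Fix a non-root $t$, an episode $k\in W_t$ and a pair $z$. All functions of pairs below are evaluated at $z$. Let $I=I_t$ and $D^\circ=V_{p(t)}-V_k$, so that $0\le D^\circ\le F_I$. Let $y_t$ be the least power of two that is at least $\max\{2\mu_I,\eta\}$. Then $y_t\le4\mu_I+\eta$.

Take $x\in\mathcal X$ with $x\ge y_t$. Then $I$ is $x$-quiet. The left endpoint $j$ of $I^x$ lies in $\mathcal T(k)$, and
$$V_j-V_k=\sum_{I'\in\mathcal L(I,x)}F_{I'}+D^\circ\le F_{I^x}.$$
In particular, $\mathbb P(V_j-V_k)\le x/2$.

Put $u=\mathbb P(D^\circ-x)_+$. The map $c\mapsto(c-x)_+$ is superadditive on $[0,\infty)$. Together with Lemma B.2(i), this gives
$$G_I^x+u\le\mathbb P(V_j-V_k-x)_+\le5\,\mathcal D_{k,h}.$$
Also $u\le g_I^x$, and $u/(\eta+G_I^x+u)$ is increasing in $u$. Therefore
$$u\le\gamma_I(x)\,(\eta+G_I^x+u)\le5\gamma_I(x)\,(\mathcal D_{k,h}+\eta).$$

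*Step 4: conclusion.* Let $D$ be either $D^\circ$ or $V_t-V_k$. Then $0\le D\le D^\circ$. Since $p(t)$ and $t$ both lie in $\mathcal T(k)$, we also have $\mathbb DD\le\mathcal D_{k,h}$. Lemma B.2(ii) with $y=y_t$, combined with Step 3, gives
$$\mathbb VD\le\Big(4y_t+40\sum_{x\in\mathcal X}x\gamma_I(x)\Big)(\mathcal D_{k,h}+\eta).$$
The increment $f_{t,h}$ is the difference of these two choices of $D$. So its variance bound holds with
$$\Gamma_t=16y_t+160\sum_{x\in\mathcal X}x\gamma_{I_t}(x).$$
By (5), (6) and $K\eta\le1$,
$$\sum_t\Gamma_t\le16(8J\Xi+1)+1440|\mathcal X|J^2\Xi^2\le\Gamma.\qquad∎$$

## C Regret Bound Proof

*Proof of Theorem 3.1.* We work with rescaled rewards, so $\mathrm{Var}^*\le2$. Let $\mathbb E_k$ denote expectation given the history before $s_1^k$ is drawn. Define
$$X_k=\sum_h\big(e_{k,h}(z_h^k)\big)_+,\qquad Y_k=\sum_h\mathcal D_{k,h}(z_h^k),\qquad Z_k=\sum_h\mathbb V_hV_{\rho(k),h+1}(z_h^k).$$
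These variables and the regret of episode $k$ all lie in $[0,H]$. Apply Lemma D.2 to these four sequences, each with $\alpha=\delta/16$, and intersect the resulting events with $\mathcal G$. The intersection has probability at least $1-\delta$, and we work on it from now on.

Let
$$\epsilon_k=\mathbb E_k\big[(V_{k,1}-V_1^{\pi_k})(s_1^k)\big],\qquad\bar\epsilon_k=\mathbb E_k\big[(V_{\rho(k),1}-V_1^{\pi_k})(s_1^k)\big],$$
and let $\mathcal E=\sum_k\epsilon_k$ and $\bar{\mathcal E}=\sum_k\bar\epsilon_k$. Since $\pi_k$ is greedy, the Bellman errors telescope, and $\mathbb E_kX_k=\epsilon_k$. By Lemma A.3, $V_k\ge V^*$. Hence
$$\mathrm{Regret}(K)\le2\mathcal E+\tilde O(H),\qquad\mathcal E\le2\sum_kX_k+\tilde O(H). \tag{7}$$

*Step 1: summing the estimation errors.* For a site $c$ with stage $h$, let $v_{t,c}$ be the sum of $\mathbb V_hf_{t,h}(z_h^k)$ over the episodes $k\in W_t$ that visit $c$. Combine (4), Lemma A.2 and the last claim of Lemma B.3. Since there are $J$ roots and $K\eta\le1$, we get
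$$\sum_kX_k\le43\sqrt\kappa\sum_{c,t}\sqrt{v_{t,c}}+80\kappa N(J+2J\Xi+1).$$

For a root $t$, the increment $f_{t,h}$ is a constant minus $V_{t,h+1}$. By Cauchy–Schwarz,
$$\sum_c\sum_{t\text{ root}}\sqrt{v_{t,c}}\le\sqrt{NJ\sum_kZ_k}.$$

For non-roots we use Lemma B.3 and then Cauchy–Schwarz. Each episode lies in at most $J$ windows, and $KH\eta\le1$. Thus
$$\sum_c\sum_{t\text{ non-root}}\sqrt{v_{t,c}}\le\sqrt{N\Gamma\cdot J\Big(\sum_kY_k+1\Big)}.$$
The numbers $\Gamma_t$ depend on the whole run. This causes no difficulty, because the inequality holds pathwise.

*Step 2: summing along trajectories.* Apply Lemma B.1 to $V_j\ge V_k$ for each $j\in\mathcal T(k)$. Since $V_j\le V_{\rho(k)}$,
$$\mathbb E_kY_k\le2J\ell\,\bar\epsilon_k.$$
Next, $\mathbb VV_{\rho(k)}\le2\mathbb VV^*+6\mathbb D(V_{\rho(k)}-V^*)$ at every stage. Lemma B.1 applied to $V_{\rho(k)}\ge V^*$ gives
$$\mathbb E_kZ_k\le2\mathrm{Var}^*+12\ell\,\bar\epsilon_k.$$
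By Lemma D.2,
$$\sum_kY_k\le\tilde O(\bar{\mathcal E}+H),\qquad\sum_kZ_k\le4K\mathrm{Var}^*+\tilde O(\bar{\mathcal E}+H).$$
Substitute these bounds into Step 1 and (7). Using $\kappa=\tilde O(d^2)$, $\Gamma=\tilde O(d^2)$, $\Xi=\tilde O(d)$ and $H\le N$, we obtain
$$\mathcal E\le\tilde O\Big(d\sqrt{N\,\mathrm{Var}^*K}+d^2\sqrt{N\bar{\mathcal E}}+d^3N\Big). \tag{8}$$

*Step 3: i.i.d. initial states.* Let $u_k$ be the mean of $V_{k,1}-V_1^*$ under the initial law. This sequence is nonnegative and nonincreasing. It satisfies $u_k\le\epsilon_k$ and $\bar\epsilon_k\le u_{\rho(k)}+\epsilon_k$. Since $\rho(k)\ge\lceil k/2\rceil$,
$$\bar{\mathcal E}\le2\sum_ku_k+\mathcal E\le3\mathcal E.$$
So (8) is a quadratic inequality in $\sqrt{\mathcal E}$. Solving it gives
$$\mathcal E\le\tilde O\big(d\sqrt{N\,\mathrm{Var}^*K}+d^4N\big).$$
Part (a) follows from (7) and $N=HM$, after undoing the rescaling.

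*Step 4: adversarial initial states.* Use $\bar{\mathcal E}\le K$ in (8). By (7), the rescaled regret is $\tilde O(d^2\sqrt{NK}+d^3N)$. It is also at most $K$, and $\min\{K,d^3N\}\le d^2\sqrt{NK}$. Multiplying by $H$ proves part (b). ∎

## D Auxiliary Results

**Lemma D.1.** *Let $n\le K$. For $i\in[n]$, let $g_i(z)=\phi(z)^\top v_i$ be nonnegative on a cell, with $\|v_i\|_2\le\sqrt d$. Then*
$$\sum_{i=1}^n\sup_z\frac{g_i(z)}{\eta+\sum_{l\le i}g_l(z)}\le\Xi .$$

*Proof.* Let $C_0$ be the Euclidean ball of radius $\eta$ about the origin. Let $C_i=C_{i-1}+[-v_i,v_i]$, a Minkowski sum with a segment.

Fix $i$ and a pair $z$ at which the $i$-th ratio equals some $\theta>0$. Every $u\in C_i$ satisfies
$$|\phi(z)^\top u|\le\eta+\sum_{l\le i}g_l(z)=\phi(z)^\top v_i/\theta.$$
Hence every chord of $C_i$ parallel to $v_i$ has length at most $2\|v_i\|_2/\theta$. The chord of $C_{i-1}$ on the same line is shorter by exactly $2\|v_i\|_2$. By Fubini's theorem,
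$$\mathrm{vol}(C_{i-1})\le(1-\theta)\,\mathrm{vol}(C_i).$$
So the $i$-th supremum is at most $\log(\mathrm{vol}(C_i)/\mathrm{vol}(C_{i-1}))$. These terms telescope, and $C_n$ lies in the ball of radius $\eta+K\sqrt d$. ∎

**Lemma D.2.** *Let $X_1,\dots,X_K\in[0,H]$ be adapted, and let $\mathbb E_k$ denote expectation given the past. With probability at least $1-2\alpha$,*
$$\sum_kX_k\le2\sum_k\mathbb E_kX_k+H\log\tfrac1\alpha,\qquad\sum_k\mathbb E_kX_k\le2\sum_kX_k+2H\log\tfrac1\alpha.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Therefore $\exp\big(\sum_k(X_k-2\mathbb E_kX_k)/H\big)$ and $\exp\big(\sum_k(\tfrac12\mathbb E_kX_k-X_k)/H\big)$ both have mean at most one. Apply Markov's inequality to each. ∎

**Lemma D.3 (Law of total variance).** *For rescaled rewards, $\mathrm{Var}^*\le2$.*

*Proof.* Fix a policy and an initial state, and let $m_h=\mathbb P_hV_{h+1}^*(z_h)$. Then $0\le m_h\le V_h^*(s_h)\le1$. Shifting the index and using $V^*_{H+1}=0$ gives
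$$\mathbb E\sum_h\mathbb V_hV^*_{h+1}(z_h)\le\mathbb E\sum_h\big(V_h^*(s_h)^2-m_h^2\big)\le2\,\mathbb E\sum_h\big(V_h^*(s_h)-m_h\big)=2V_1^*(s_1)\le2.\qquad∎$$
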